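\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ann}{\mathbb{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}

\begin{document}

\title[Observability from local uncertainty principles]{Final state observability estimates for bi-continuous semigroups from local uncertainty principles}
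\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study final state observability for semigroups on complex Banach spaces, in particular bi-continuous ones, with bounded observation operators. The usual criterion needs an uncertainty principle for all low frequencies at once. We show that uncertainty principles on small discs in the spectral plane, with exponentially large constants, are enough if the constants and radii vary slowly and satisfy a summability condition of M\"untz type. This criterion strictly contains those of Kruse and Seifert and of Gallaun, Meichsner and Seifert, and it characterises $L_1$-observability with cost $\exp(O(T^{-\beta}))$ for small $T$. For non-negative self-adjoint operators, a spectral inequality with constant $\e^{O(f(\lambda))}$ on the windows $[\lambda-w(\lambda),\lambda+w(\lambda)]$ guarantees observability if and only if $\int_1^\infty f(\lambda)/(\lambda w(\lambda))\drm\lambda<\infty$. Here $f\geq1$ and $w$ are non-decreasing and doubling, and $w$ is Lipschitz with $0<w(\lambda)\leq(1+\lambda)/4$.
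\end{abstract}
\maketitle

\section{Introduction}

Let $X$ and $Y$ be complex Banach spaces, $(S_t)_{t\geq0}$ a semigroup on $X$ with generator $-A$, and $C\in\calL(X;Y)$. For $T>0$ and $r\in[1,\infty]$, a \emph{final state observability estimate} is an inequality
\begin{equation}\label{OBS}
\norm{S_Tx}\leq C_{\mathrm{obs}}\norm{CS_{(\cdot)}x}_{L_r(0,T)}\qquad(x\in X),\tag{OBS}
\end{equation}
where the last factor is the $L_r$-norm of $t\mapsto\norm{CS_tx}$. The standard route to \eqref{OBS} goes back to Lebeau and Robbiano \cite{LR}; see \cite{Mil10,GST,BGST} for abstract versions. One looks for operators $P_\lambda\in\calL(X)$ such that
\begin{align}
\norm{P_\lambda x}&\leq d_0\e^{d_1\lambda^{\gamma_1}}\norm{CP_\lambda x},\tag{UP}\label{UP}\\
\norm{(I-P_\lambda)S_tx}&\leq d_2\e^{-d_3\lambda^{\gamma_2}t^{\gamma_3}}\norm{x}\tag{DISS}\label{DISS}
\end{align}
for all $x\in X$, $\lambda>\lambda^*$ and $t\in(0,T/2]$, with positive constants and $\gamma_1<\gamma_2$. Kruse and Seifert \cite[Theorem 3.4]{KS} deduce \eqref{OBS} from these estimates for bi-continuous semigroups. Gallaun, Meichsner and Seifert \cite[Theorem 2.1]{GMS} replace the powers by general rates subject to an integrability condition, improving on \cite[Section 6]{DM}. A recent variant for self-adjoint $A$ is \cite[Section 4.1]{Xie}. In all these results, including the time-integrated forms in \cite{Mil10,DM}, the uncertainty principle concerns all frequencies below $\lambda$ simultaneously.

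There are also criteria that look at one spectral parameter $z$ at a time, namely resolvent conditions, or Hautus tests, of the form $\norm{x}\leq L\norm{Cx}+w^{-1}\norm{(A-z)x}$; see \cite{RW}. For unitary groups they correspond to estimates for wave packets \cite{RTTT,Mil12}. Duyckaerts and Miller \cite{DM} give conditions of this kind that imply \eqref{OBS} for normal analytic semigroups on Hilbert spaces. Such tests are badly suited to exponentially large constants: an uncertainty principle with constant $\e^{f}$ on a spectral window of width $w$ only gives the test with about $w\e^{-f}$ in place of $w$.

We prove a criterion that is local in the spectrum and tolerates exponentially large constants. It is a Hautus test whose order may be as large as the logarithm of the constant. The main step, Proposition \ref{prop:glue}, glues such local estimates together for an arbitrary bounded operator on a Banach space. The resulting Theorem \ref{thm:main} needs neither normality nor analyticity nor strong continuity. Its hypothesis follows from the hypotheses of \cite[Theorem 3.4]{KS} and of \cite[Theorem 2.1]{GMS}, and is strictly weaker. With the matching rate it is also necessary for \eqref{OBS} with $r=1$ and $C_{\mathrm{obs}}=\exp(O(T^{-\beta}))$.

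The gain is easiest to see for self-adjoint $A\geq0$. Suppose that $\norm{x}\leq\e^{f(\lambda)}\norm{Cx}$ is known only for those $x$ whose spectrum lies in $[\lambda-w(\lambda),\lambda+w(\lambda)]$, for every $\lambda\geq0$. If $f\geq1$ and $w>0$ are non-decreasing and doubling and $w$ is Lipschitz, then \eqref{OBS} holds for all $T$ and $r$ provided that
\[\int_1^\infty\frac{f(\lambda)}{\lambda w(\lambda)}\drm\lambda<\infty.\]
If the integral diverges and $w(\lambda)\leq(1+\lambda)/4$, there is a counterexample with a constant multiple of $f$; see Theorem \ref{thm:windows}. For the classical constant $\e^{c\sqrt\lambda}$, the interval $[0,\lambda]$ can thus be replaced by windows of width $\lambda^{1/2}(\ln\lambda)^{1+\varepsilon}$ for large $\lambda$, but not by windows of width $\lambda^{1/2}\ln\lambda$.

Section \ref{sec:setting} fixes the setting, and Section \ref{sec:obs} contains the general criterion. Section \ref{sec:analytic} treats analytic semigroups and spectral windows. An example on the bounded continuous functions follows in Section \ref{sec:example}, and a consequence for null-controllability in Section \ref{sec:control}.

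\section{Bi-Continuous Semigroups}\label{sec:setting}

All spaces are complex; real spaces can be treated by complexification. The letter $c$ denotes positive constants that may change from line to line, and $a\asymp b$ means $a/c\leq b\leq ca$. We write $B[0,\varrho]$ for the closed ball of radius $\varrho$ and $\mathrm{d}^2\zeta$ for Lebesgue measure on $\C$.

Following \cite{KS}, a \emph{Saks space} $(X,\norm{\cdot},\tau_X)$ is a Banach space with a coarser Hausdorff locally convex topology $\tau_X$ whose dual is norming. It is \emph{sequentially complete} if norm-bounded $\tau_X$-Cauchy sequences $\tau_X$-converge. An exponentially bounded semigroup on a sequentially complete Saks space is \emph{locally $\tau_X$-bi-continuous} \cite{Kue} if its orbits are $\tau_X$-continuous and $S_tx_n\to0$ in $\tau_X$, locally uniformly in $t$, for every norm-bounded $\tau_X$-null sequence $(x_n)$. We only need the following properties.

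\begin{assumption}\label{ass}
$X$ and $Y$ are Banach spaces, $C\in\calL(X;Y)$, and $(S_t)_{t\geq0}$ is a semigroup in $\calL(X)$ with $\norm{S_t}\leq M\e^{\omega t}$ for some $M\geq1$ and $\omega\geq0$. For each $x\in X$ the function $t\mapsto\norm{CS_tx}$ is Borel measurable. We put $R\coloneqq M\e^{\omega}$.
\end{assumption}

Assumption \ref{ass} holds if the semigroup is locally $\tau_X$-bi-continuous, $Y$ is a Saks space, and $C\in\calL(X;Y)$ is sequentially $\tau_X$-$\tau_Y$-continuous on norm-bounded sets. Indeed, $t\mapsto\norm{CS_tx}$ is then a supremum of continuous functions \cite[Lemma 3.3]{KS}.

We call an operator $A$, not necessarily densely defined, \emph{sectorial of angle} $\theta\in(0,\pi/2)$ if its spectrum lies in $\Sigma_\theta\coloneqq\{\varrho\e^{\iu\varphi}\mid\varrho\geq0,\ \abs{\varphi}\leq\theta\}$ and $z(z-A)^{-1}$ is bounded outside $\Sigma_\theta$. Then the Dunford integral defines a bounded semigroup $S_t=\e^{-tA}$ that is norm continuous for $t>0$, see \cite{Haase}. Hence Assumption \ref{ass} holds for every $C\in\calL(X;Y)$. If $-A$ also generates a bi-continuous semigroup, the two semigroups agree by uniqueness of the Laplace transform.

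\section{Final State Observability Estimates from Local Uncertainty Principles}\label{sec:obs}

Let $q\in(0,1)$ and $K,R\geq1$, and put $\Ann\coloneqq\{\zeta\in\C\mid q\leq\abs{\zeta}\leq4R\}$.

\begin{definition}\label{def:profile}
A \emph{profile} is a pair consisting of a Borel function $p\colon\Ann\to\N$ and a $1$-Lipschitz function $w\colon\Ann\to(0,1]$ such that $p(\eta)/K\leq p(\zeta)\leq Kp(\eta)$ whenever $\abs{\zeta-\eta}\leq w(\eta)/2$. Its \emph{weight} is
\[\sup_{\eta\in\Ann}\int_\Ann\frac{p(\zeta)}{w(\zeta)^2}\ln\Bigl(\e+\frac1{\abs{\zeta-\eta}}\Bigr)\drm^2\zeta.\]
An operator $V\in\calL(X)$ and a seminorm $o$ on $X$ satisfy the \emph{local uncertainty principle} with this profile if
\begin{equation}\label{LUP}
\norm{x}\leq o(x)+\frac{K^{p(\zeta)}}{w(\zeta)^{m}}\norm{(V-\zeta)^mx}\qquad(\zeta\in\Ann,\ m\in\{1,p(\zeta)\},\ x\in X).\tag{LUP}
\end{equation}
\end{definition}

\begin{remark}
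If $P\in\calL(X)$ satisfies $\norm{Px}\leq L\norm{CPx}$ for all $x$, then
\begin{equation}\label{split}
\norm{x}\leq L\norm{Cx}+(1+L\norm{C})\norm{(I-P)x}\qquad(x\in X).
\end{equation}
For normal $V$, let $P$ be the spectral projection for the disc of radius $w$ around $\zeta$. Then $\norm{(I-P)x}\leq w^{-m}\norm{(V-\zeta)^mx}$. So \eqref{LUP} is a projection-free form of an uncertainty principle with constant $\e^{O(p)}$ on this disc. Apart from the logarithm, the weight counts the discs needed to cover $\Ann$, each with multiplicity $p$.
\end{remark}

\begin{proposition}\label{prop:glue}
Let $q_1\coloneqq(1+q)/2$. There is $c_1\in\N$, depending only on $q$, $K$ and $R$, with the following property. If $\norm{V}\leq R$, and $V$ and $o$ satisfy \eqref{LUP} with a profile of weight at most $N\in\N$, then
\[\norm{V^nx}\leq\e^{c_1N}\Bigl(\sum_{i=0}^{n+c_1N}o(V^ix)+q_1^n\norm{x}\Bigr)\qquad(n\in\N,\ x\in X).\]
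\end{proposition}

The proof replaces the resolvent on each square of a Whitney decomposition by a polynomial. As in a Cousin problem, it then estimates the jumps between neighbouring squares.

\begin{proof}
The constants $c$ depend only on $q$, $K$ and $R$. Put
\[\varepsilon\coloneqq\min\{10^{-6},\ (1-q)/8,\ K^{-K-1}/2\}.\]

\emph{Step 1: the squares.} For each $\zeta$ with $q_1\leq\abs{\zeta}\leq2R$ choose a closed dyadic square containing $\zeta$ with side length in $(\varepsilon w(\zeta)/2,\varepsilon w(\zeta)]$. These squares lie in $\Ann$, and only finitely many occur. Let $Q_1,\dots,Q_J$ be the maximal ones; their interiors are disjoint. Let $\zeta_j$ be the centre and $\ell_j$ the side length of $Q_j$, and let $p_j\coloneqq p(\zeta_j)$. By the properties of a profile,
\begin{equation}\label{onQ}
\frac{\ell_j}{2\varepsilon}\leq w\leq\frac{3\ell_j}{\varepsilon}\quad\text{and}\quad\frac{p_j}K\leq p\leq Kp_j\qquad\text{on }Q_j.
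\end{equation}
Let $j\neq k$ and $\zeta,\eta\in Q_j$. Then $\abs{\zeta-\zeta_k}\geq\ell_k/2$. Moreover, $\ell_j\leq2\varepsilon w(\zeta)\leq6\ell_k+\abs{\zeta-\zeta_k}\leq13\abs{\zeta-\zeta_k}$, and therefore
\begin{equation}\label{whitney}
\abs{\eta-\zeta_k}\leq20\abs{\zeta-\zeta_k}.
\end{equation}
For every $k$ this has two consequences. First,
\begin{equation}\label{schur}
\ell_k\sum_{j=1}^J\ell_j\int_{\partial Q_j}\frac{\abs{\mathrm{d}\zeta}}{\abs{\zeta-\zeta_k}^3}\leq32+4\cdot20^3\,\ell_k\int_{\abs{\eta}\geq\ell_k/2}\frac{\mathrm{d}^2\eta}{\abs{\eta}^3}\leq10^6,
\end{equation}
where $32$ bounds the term $j=k$. Second, the definition of the weight with $\eta=\zeta_k$, together with \eqref{onQ} and \eqref{whitney}, gives
\begin{equation}\label{potential}
p_k\ln\Bigl(\e+\frac1{\ell_k}\Bigr)+\sum_{j\neq k}p_j\ln\Bigl(\e+\frac1{\abs{\zeta_j-\zeta_k}}\Bigr)\leq cN.
\end{equation}
In particular, $J\leq\sum_j(p_j+3)\leq cN$ and $\ell_k^{-p_k-3}\leq\e^{cN}$, and $K^p/w\leq\e^{cN}$ on all squares.

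The complement of $Q_1\cup\dots\cup Q_J$ is the union of an open set $Q_0\subseteq\{\abs{\zeta}<q_1\}$ and an open set $Q_\infty\subseteq\{\abs{\zeta}>2R\}$. The boundaries of $Q_0,Q_1,\dots,Q_J,Q_\infty$ consist of finitely many segments, of total length at most $4J$. Each segment lies in one of the squares and is shared by exactly two of the sets, with opposite orientations.

\emph{Step 2: a contour integral.} Fix $x$ and $n$. For $1\leq j\leq J$ let
\begin{gather*}
\Pi(\zeta)\coloneqq\prod_{i=1}^J(\zeta-\zeta_i)^{p_i+3},\qquad\Pi_j(\zeta)\coloneqq\frac{\Pi(\zeta)}{(\zeta-\zeta_j)^{p_j+3}},\\
y\coloneqq V^n\Pi(V)x,\qquad v_j\coloneqq V^n\Pi_j(V)x,\qquad y_j\coloneqq(V-\zeta_j)^{p_j}v_j,
\end{gather*}
and $Z\coloneqq\sum_{i=0}^{n+\deg\Pi}o(V^ix)+q_1^n\norm{x}$. We claim that $\norm{v_j}\leq\e^{cN}Z$. Define
\begin{align*}
F_j(\zeta)&\coloneqq\sum_{i=0}^{p_j+2}(\zeta-\zeta_j)^i(V-\zeta_j)^{p_j+2-i}v_j,&E_j(\zeta)&\coloneqq(\zeta-\zeta_j)^{p_j+3}v_j,\\
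F_0(\zeta)&\coloneqq\sum_{i=0}^{n-1}\zeta^iV^{n-1-i}\Pi(V)x,&E_0(\zeta)&\coloneqq\zeta^n\Pi(V)x,\\
F_\infty(\zeta)&\coloneqq(V-\zeta)^{-1}y,&E_\infty(\zeta)&\coloneqq0.
\end{align*}
Then $(V-\zeta)F_j(\zeta)=y-E_j(\zeta)$ on $\overline{Q_j}$ for all $j\in\{0,\dots,J,\infty\}$.

The vectors $v_j$, and $F_j(\zeta)$ for $0\leq j\leq J$ and $\zeta\in\partial Q_j$, have the form $\sum_{i\leq n+\deg\Pi}a_iV^ix$ with $\sum_i\abs{a_i}\leq\e^{cN}$. For $F_0$ this holds uniformly in $n$ because $\abs{\zeta}\leq q_1$ on $\partial Q_0$. Hence $o$ is at most $\e^{cN}Z$ on each of these vectors. Also $\norm{E_0}\leq\e^{cN}Z$ on $\partial Q_0$.

On a segment shared by $Q_i$ and $Q_j$ we have
\begin{equation}\label{jump}
\norm{F_i(\zeta)-F_j(\zeta)}\leq\e^{cN}Z+\frac{K^{p(\zeta)}}{w(\zeta)}\bigl(\norm{E_i(\zeta)}+\norm{E_j(\zeta)}\bigr).
\end{equation}
For $i,j\neq\infty$ this is \eqref{LUP} with $m=1$. If one index is $\infty$, it follows from $\norm{(V-\zeta)^{-1}}\leq1$ for $\abs{\zeta}\geq2R$. Next, \eqref{LUP} at $\zeta_j$ with $m=p_j$ gives
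\begin{equation}\label{vj}
\norm{v_j}\leq o(v_j)+(2\varepsilon K/\ell_j)^{p_j}\norm{y_j}.
\end{equation}
By \eqref{onQ}, \eqref{vj} and $2\varepsilon K^{K+1}\leq1$, for $1\leq j\leq J$ and $\zeta\in\partial Q_j$ we get
\begin{equation}\label{Ej}
\frac{K^{p(\zeta)}}{w(\zeta)}\norm{E_j(\zeta)}\leq2\varepsilon K^{Kp_j}\ell_j^{p_j+2}\norm{v_j}\leq\e^{cN}Z+2\varepsilon\ell_j^2\norm{y_j}.
\end{equation}

Choose $k$ such that $\Gamma\coloneqq\ell_k\norm{y_k}$ is maximal. The function $F_k(\zeta)(\zeta-\zeta_k)^{-3}$ has residue $y_k$ at $\zeta_k$. For $j\neq k$ the function $F_j(\zeta)(\zeta-\zeta_k)^{-3}$ is holomorphic near $\overline{Q_j}$, and for $j=\infty$ it is $O(\abs{\zeta}^{-4})$. Thus
\[2\pi\iu\,y_k=\sum_{j\in\{0,\dots,J,\infty\}}\int_{\partial Q_j}\frac{F_j(\zeta)}{(\zeta-\zeta_k)^3}\drm\zeta.\]
Combining the two integrals over each segment and using \eqref{jump}, \eqref{Ej} and \eqref{schur}, we find
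\[2\pi\Gamma\leq\e^{cN}Z+2\varepsilon\Gamma\,\ell_k\sum_{j=1}^J\ell_j\int_{\partial Q_j}\frac{\abs{\mathrm{d}\zeta}}{\abs{\zeta-\zeta_k}^3}\leq\e^{cN}Z+2\Gamma.\]
So $\Gamma\leq\e^{cN}Z$, and the claim follows from \eqref{vj}.

\emph{Step 3: partial fractions.} Let $h_j$ be the Taylor polynomial of order $p_j+2$ of $1/\Pi_j$ at $\zeta_j$. The partial fraction decomposition of $1/\Pi$ gives $1=\sum_jh_j\Pi_j$, whence $V^nx=\sum_jh_j(V)v_j$. If $\abs{\zeta-\zeta_j}\leq\ell_j/4$, then $\abs{\zeta-\zeta_i}\geq\abs{\zeta_j-\zeta_i}/2$ for $i\neq j$, and so $\abs{1/\Pi_j(\zeta)}\leq\e^{cN}$ by \eqref{potential}. Cauchy's estimates yield
\[\norm{h_j(V)}\leq\e^{cN}\sum_{i=0}^{p_j+2}(20R/\ell_j)^i\leq\e^{cN}.\]
Therefore $\norm{V^nx}\leq\e^{cN}Z$. Since $\deg\Pi\leq cN$, this is the assertion.
\end{proof}

For the rest of this section let Assumption \ref{ass} hold.

\begin{definition}\label{def:weights}
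Let $k_0\in\N$ and let $(N_k)_{k\geq k_0}$ be integers with $N_k\geq k$. We say that $(S,C)$ satisfies \emph{local uncertainty principles with weights} $(N_k)$ if there are $q$ and $K$ such that the following holds for every $k\geq k_0$. For some Borel probability measure $\nu_k$ on $[0,2^{-k}N_k]$, the operator and the seminorm
\[V\coloneqq S_{2^{-k}},\qquad o(x)\coloneqq\e^{N_k}\int\norm{CS_tx}\drm\nu_k(t)\]
satisfy \eqref{LUP} with a profile of weight at most $N_k$.
\end{definition}

The simplest choice is $\nu_k=\delta_0$, for which $o(x)=\e^{N_k}\norm{Cx}$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, as it does in the bi-continuous setting of Section \ref{sec:setting}. Suppose that $(S,C)$ satisfies local uncertainty principles with weights $(N_k)$ such that
\begin{equation}\label{M}
\sum_{k\geq k_0}2^{-k}N_k<\infty.\tag{M}
\end{equation}
Then \eqref{OBS} holds for all $T>0$ and $r\in[1,\infty]$. More precisely, there are $c_2,c_3>0$, depending only on $q$, $K$ and $R$, such that one can take $C_{\mathrm{obs}}=M\e^{\omega T+c_2N_k}$ for any $k\geq k_0$ with $c_3\sum_{j\geq k}2^{-j}N_j\leq\min\{1,T\}$.
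\end{theorem}

\begin{proof}
Let $j\geq k_0$, $h\coloneqq2^{-j}$ and $n\in\N$, and suppose that $\tau\coloneqq(n+(c_1+1)N_j+1)h\leq1$. For $s\in[0,h]$, Proposition \ref{prop:glue} applied to $S_sx$ gives
\[\norm{S_\tau x}\leq R\norm{S_{nh+s}x}\leq R\e^{c_1N_j}\Bigl(\e^{N_j}\sum_{i=0}^{n+c_1N_j}\int\norm{CS_{ih+s+t}x}\drm\nu_j(t)+Rq_1^n\norm{x}\Bigr).\]
We average over $s$ and use Tonelli's theorem and $1/h\leq\e^{N_j}$. This yields
\begin{equation}\label{weak}
\norm{S_\tau x}\leq\e^{c_2N_j}\Bigl(\int_0^\tau\norm{CS_tx}\drm t+q_1^n\norm{x}\Bigr).
\end{equation}
We finish with a telescoping sum, as in \cite{Mil10}. Take $n\coloneqq\lceil c_2N_{j+1}/\ln(1/q_1)\rceil$, call the corresponding time $\tau_j$, and put $t_j\coloneqq\sum_{i\geq j}\tau_i$. Then $t_j\leq c_3\sum_{i\geq j}2^{-i}N_i$ for a suitable $c_3$. Let $k$ be as in the statement and $j\geq k$. Applying \eqref{weak} to $S_{t_{j+1}}x$ we obtain
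\[\e^{-c_2N_j}\norm{S_{t_j}x}-\e^{-c_2N_{j+1}}\norm{S_{t_{j+1}}x}\leq\int_{t_{j+1}}^{t_j}\norm{CS_tx}\drm t.\]
Since $N_j\to\infty$, summation gives $\norm{S_{t_k}x}\leq\e^{c_2N_k}\int_0^{t_k}\norm{CS_tx}\drm t$. As $t_k\leq\min\{1,T\}$, the assertion follows from H\"older's inequality and $\norm{S_{T-t_k}}\leq M\e^{\omega T}$.
\end{proof}

Next we compare the hypothesis of Theorem \ref{thm:main} with earlier ones. If $\norm{V}\leq R$, then
\begin{equation}\label{binomial}
\norm{x}\leq(10R/q)^{n+m}\bigl(\norm{V^nx}+\norm{(V-\zeta)^mx}\bigr)\qquad(\zeta\in\Ann,\ n,m\in\N),
\end{equation}
because every term in the binomial expansion of $\zeta^{n+m}=(V+(\zeta-V))^{n+m}$ contains $V^n$ or $(\zeta-V)^m$ as a factor.

\begin{lemma}\label{lem:converse}
Let $a,t_0>0$ and $\tau\colon\N\to(0,\infty)$ with $\sum_j\tau(2^j)<\infty$. Suppose that for all large $n$ and all $t\in[\tau(n),t_0]$ there is a Borel probability measure $\nu$ on $[0,t]$ with
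\[\norm{S_tx}\leq\e^{an}\int\norm{CS_sx}\drm\nu(s)+\tfrac12(20R)^{-2n}\norm{x}\qquad(x\in X).\]
Then $(S,C)$ satisfies local uncertainty principles with weights fulfilling \eqref{M}. If $\tau(n)=O(n^{-1/\beta})$ for some $\beta>0$, one can take $N_k=O(2^{k\beta/(1+\beta)})$.
\end{lemma}

\begin{proof}
Let $n_k$ be the smallest power of two with $n_k\geq k$ and $2^{-k}n_k\geq\tau(n_k)$. By minimality, $n_k<2k$ or $2^{-k}n_k<2\tau(n_k/2)$. The terms $2^{-k}n_k$ of the second kind with $n_k=2^j$ add up to at most $4\tau(2^{j-1})$. Hence $\sum_k2^{-k}n_k<\infty$. If $\tau(n)=O(n^{-1/\beta})$, the same alternative gives $n_k=O(2^{k\beta/(1+\beta)})$.

For large $k$ put $V\coloneqq S_{2^{-k}}$, $n\coloneqq n_k$, $t\coloneqq2^{-k}n$ and $q\coloneqq1/2$. The hypothesis and \eqref{binomial} imply
\[\norm{x}\leq2(20R)^{2n}\Bigl(\e^{an}\int\norm{CS_sx}\drm\nu(s)+\norm{(V-\zeta)^mx}\Bigr)\qquad(\zeta\in\Ann,\ m\leq n).\]
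So Definition \ref{def:weights} is met with $K=2(20R)^2$, the constant profile $(p,w)=(n_k,1)$, and $N_k$ a fixed multiple of $n_k$.
\end{proof}

The hypotheses of \cite[Theorem 2.1]{GMS} comprise the following. The estimates \eqref{UP} and \eqref{DISS} hold with the factors $d_0\e^{f(\lambda)}$ and $d_2\e^{-g(\lambda)h(t)}$, where $g>0$ and $f$, $h$ are increasing bijections of $(0,\infty)$. Moreover, $s\mapsto s/g(f^{-1}(s))$ is non-increasing, and $s\mapsto s^{-1}h^{-1}\bigl(4s/g(f^{-1}(s))\bigr)$ is integrable at infinity.

\begin{theorem}\label{thm:compare}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item Let $\beta>0$. Then $(S,C)$ satisfies local uncertainty principles with weights $N_k=O(2^{k\beta/(1+\beta)})$ if and only if there is $c>0$ such that \eqref{OBS} holds for $r=1$ and all $T\in(0,1]$ with $C_{\mathrm{obs}}=\exp(cT^{-\beta})$.
\item If \eqref{UP} and \eqref{DISS} hold with $\gamma_1<\gamma_2$, then the conditions in \textup{(a)} hold with $\beta=\gamma_1\gamma_3/(\gamma_2-\gamma_1)$.
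\item The hypotheses of \cite[Theorem 2.1]{GMS} imply those of Theorem \ref{thm:main}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For such weights, $\sum_{j\geq k}2^{-j}N_j=O(2^{-k/(1+\beta)})$. In Theorem \ref{thm:main} we can therefore choose $2^k\asymp T^{-1-\beta}$, and then $N_k=O(T^{-\beta})$. For the converse apply Lemma \ref{lem:converse} with $\tau(n)=n^{-1/\beta}$ and normalised Lebesgue measure $\nu$.

(b) By \eqref{split},
\begin{equation}\label{onetime}
\norm{S_tx}\leq d_0\e^{d_1\lambda^{\gamma_1}}\norm{CS_tx}+c\,\e^{d_1\lambda^{\gamma_1}-d_3\lambda^{\gamma_2}t^{\gamma_3}}\norm{x}.
\end{equation}
Let $\lambda=n^{1/\gamma_1}$ and $t\geq\tau(n)\coloneqq bn^{-1/\beta}$. Then the last exponent is at most $(d_1-d_3b^{\gamma_3})n$. For large $b$, Lemma \ref{lem:converse} applies with $\nu=\delta_t$.

(c) Argue as in (b) with $\lambda=f^{-1}(bn)$ and $\tau(n)\coloneqq h^{-1}(4bn/g(\lambda))$. The last exponent is now at most $-3bn$, and $\sum_j\tau(2^j)<\infty$ by the integral test.
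\end{proof}

The earlier criteria thus correspond to constant profiles with $w=1$. In the next section the radii may shrink.

\section{Analytic Semigroups and Spectral Windows}\label{sec:analytic}

We call $f\colon[0,\infty)\to(0,\infty)$ \emph{moderate} if it is non-decreasing and doubling, i.e.\ $f(2\lambda)\leq cf(\lambda)$ for all $\lambda\geq0$. Then $1+\lambda\asymp1+\mu$ implies $f(\lambda)\asymp f(\mu)$.

\subsection{A Criterion in Terms of the Generator.}

\begin{theorem}\label{thm:generator}
Let $A$ be sectorial of angle $\theta<\pi/2$ in a Banach space $X$, let $S_t=\e^{-tA}$ and $C\in\calL(X;Y)$. Let $f\geq1$ and $w$ be moderate, with $w$ Lipschitz continuous. Define $W$ and $\rho$ in one of the following two ways:
\begin{enumerate}
\item $W(z)\coloneqq w(\abs{z})$ and $\rho(\lambda)\coloneqq\lambda f(\lambda)/w(\lambda)^2$;
\item $W(z)\coloneqq w(\abs{z})+\abs{\Im z}$ and $\rho(\lambda)\coloneqq f(\lambda)/w(\lambda)$.
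\end{enumerate}
Suppose that there is $a>0$ such that
\begin{equation}\label{H}
\norm{x}\leq\e^{af(\abs{z})}\bigl(\norm{Cx}+W(z)^{-m}\norm{(A-z)^mx}\bigr)\tag{H}
\end{equation}
for all $z\in\C$, $m\in\{1,\lceil f(\abs{z})\rceil\}$ and $x\in D(A^m)$. If $\int_1^\infty\rho(\lambda)\lambda^{-1}\drm\lambda<\infty$, then \eqref{OBS} holds for all $T>0$ and $r\in[1,\infty]$. If $\rho(\lambda)=O(\lambda^{-1/(1+\beta)})$ for some $\beta>0$, one can take $C_{\mathrm{obs}}=\exp(cT^{-\beta})$ for $T\leq1$.
\end{theorem}

\begin{proof}
Fix $\theta'\in(\theta,\pi/2)$ and put $\delta\coloneqq\frac18\cos\theta'$, $q\coloneqq\e^{-\delta}$ and $\Sigma\coloneqq\Sigma_{\theta'}\cup B[0,1/4]$. Every $s\in\Sigma$ satisfies $\abs{s}\leq1/4$ or $\Re s\geq2\delta$. Let $k\in\N$, $h\coloneqq2^{-k}$ and $V\coloneqq S_h$. All constants below are independent of $k$. If $G$ is holomorphic near $\Sigma$ and $\abs{G(s)}\leq c\e^{-\Re s/2}$ on $\Sigma$, then the Dunford integral over $\partial\Sigma$ gives $\norm{G(hA)}\leq c$.

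\emph{Step 1: from $A$ to $V$.} Call $\zeta\in\Ann$ \emph{near} if $\zeta=\e^{-u}$ with $\abs{u}<1/2$, and \emph{far} otherwise.

For far $\zeta$, the function $\abs{\e^{-s}-\zeta}$ is bounded below on $\Sigma$, uniformly in $\zeta$. This follows by compactness if $\abs{s}\leq1/4$, and from $\abs{\e^{-s}}\leq q^2$ otherwise. The choice $G(s)=(\e^{-s}-\zeta)^{-1}+\zeta^{-1}$ shows that $\norm{(V-\zeta)^{-1}}\leq c$.

For near $\zeta$ we have $\Re u\leq\delta$. Hence $G(s)\coloneqq(s-u)/(1-\e^{s-u})$ is holomorphic near $\Sigma$ and bounded by $c(1+\abs{s})\e^{-\Re s}$ on $\Sigma$. Since $(hA-u)V=G(hA)(V-\zeta)$, we get $\norm{(hA-u)^mV^mx}\leq c^m\norm{(V-\zeta)^mx}$. Apply \eqref{H} with $z=u/h$ to $V^mx$, and use \eqref{binomial} with $n=m$. With $p\coloneqq\lceil f(\abs{u}/h)\rceil$ this gives
\begin{equation}\label{near}
\norm{x}\leq c^p\bigl(\norm{CV^mx}+(hW(u/h))^{-m}\norm{(V-\zeta)^mx}\bigr)\qquad(m\in\{1,p\}).
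\end{equation}
Here we used $hW(u/h)\leq c$, which holds because $W$ is Lipschitz continuous.

\emph{Step 2: the profile.} Write $z_\zeta\coloneqq(\zeta-1)/h$. Let $w_k(\zeta)\coloneqq c_0hW(z_\zeta)$, where $c_0>0$ is so small that $w_k$ is $1$-Lipschitz, $w_k\leq1$ on $\Ann$, and $c_0W(z)\leq1+\abs{z}$ on $\C$. Let $p_k(\zeta)\coloneqq\lceil f(\abs{u}/h)\rceil$ for near $\zeta$ and $p_k(\zeta)\coloneqq\lceil f(\abs{z_\zeta})\rceil$ for far $\zeta$.

For near $\zeta$ we have $\abs{z_\zeta}\asymp\abs{u}/h$ and $\abs{\Im z_\zeta}\asymp\abs{\Im u}/h$, so $w_k(\zeta)\asymp hW(u/h)$. It also follows that $p_k(\zeta)\asymp f(\abs{z_\zeta})$ on all of $\Ann$. If $\abs{\zeta-\eta}\leq w_k(\eta)/2$, then $\abs{z_\zeta-z_\eta}\leq(1+\abs{z_\eta})/2$, and hence $p_k(\zeta)\asymp p_k(\eta)$. Thus $(p_k,w_k)$ is a profile if $K$ is large, independently of $k$.

Let $\nu_k$ be the uniform distribution on $\{h,2h,\dots,\lceil f(2^k)\rceil h\}$. After increasing $K$, Step 1 yields \eqref{LUP} for the seminorm of Definition \ref{def:weights}, provided that $N_k\geq cf(2^k)$.

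\emph{Step 3: the weight.} By the substitution $z=z_\zeta$, the weight of $(p_k,w_k)$ is at most
\[c\sup_{\xi\in\R}\int_{\abs{z}\leq5R2^k}\frac{f(\abs{z})}{W(z)^2}\ln\Bigl(\e+\frac{2^k}{\abs{\Re z-\xi}}\Bigr)\drm^2z.\]
Split the domain into the parts where $2^j\leq1+\abs{z}<2^{j+1}$, for $0\leq j\leq k+c$. In both cases (a) and (b), the integral of $f/W^2$ over any vertical section of the $j$-th part is at most $c\rho(2^j)$. The integral of the logarithm over $\abs{\Re z}\leq2^{j+1}$ is at most $c2^j(1+\abs{k-j})$. Also $f(2^k)\leq c2^k\rho(2^k)$, since $w(2^k)\leq c2^k$. We may therefore take
\[N_k\coloneqq k+\Bigl\lceil c\sum_{0\leq j\leq k+c}2^j\rho(2^j)(1+\abs{k-j})\Bigr\rceil.\]
Then $\sum_k2^{-k}N_k\leq c+c\sum_j\rho(2^j)$, which is finite because $\rho\asymp\rho(2^j)$ on $[2^j,2^{j+1}]$. If $\rho(\lambda)=O(\lambda^{-1/(1+\beta)})$, then $N_k=O(2^{k\beta/(1+\beta)})$. Both assertions follow from Theorem \ref{thm:main}, the second with $2^k\asymp T^{-1-\beta}$.
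\end{proof}

\subsection{The Sharp Condition for Spectral Windows.}

For a self-adjoint operator $A\geq0$ in a Hilbert space $X$ and $C\in\calL(X;Y)$, with $Y$ a Banach space, consider the condition
\begin{equation}\label{WUP}
\exists a>0\ \forall\lambda\geq0\ \forall x\in\operatorname{ran}\mathbf{1}_{[\lambda-w(\lambda),\lambda+w(\lambda)]}(A)\colon\quad\norm{x}\leq\e^{af(\lambda)}\norm{Cx}.\tag{WUP}
\end{equation}

\begin{theorem}\label{thm:windows}
Let $f\geq1$ and $w$ be moderate, with $w$ Lipschitz continuous, and put $\mathcal{I}\coloneqq\int_1^\infty f(\lambda)/(\lambda w(\lambda))\drm\lambda$.
\begin{enumerate}
\item If $\mathcal{I}<\infty$, then \eqref{WUP} implies \eqref{OBS} for $S_t=\e^{-tA}$ and all $T>0$, $r\in[1,\infty]$.
\item If $\mathcal{I}=\infty$ and $w(\lambda)\leq(1+\lambda)/4$ for all $\lambda\geq0$, then there are $A$ and $C$ as above for which \eqref{WUP} holds and \eqref{OBS} fails for all $T>0$, $r\in[1,\infty]$.
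\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $z\in\C$, $\lambda\coloneqq\abs{z}$ and $W(z)=w(\lambda)+\abs{\Im z}$. If $\abs{z-\lambda}\leq w(\lambda)/2$, let $P$ be the projection in \eqref{WUP}; every real $s$ outside the window then satisfies $\abs{s-z}\geq w(\lambda)/2\geq W(z)/3$. Otherwise let $P\coloneqq0$; every $s\geq0$ then satisfies $\abs{s-z}\geq\max\{\abs{z-\lambda}/2,\abs{\Im z}\}\geq W(z)/5$. In both cases the spectral theorem gives $\norm{(I-P)x}\leq(5/W(z))^m\norm{(A-z)^mx}$. Now \eqref{split} yields \eqref{H}, and Theorem \ref{thm:generator}\,(b) applies.

(b) The constants depend only on $f$ and $w$. For $k\in\N_0$ let
\[M_k\coloneqq\bigl\lceil2^k\min\{1,f(2^k)/w(2^k)\}\bigr\rceil,\qquad\Lambda_k\coloneqq\{2^k(1+j/M_k)\mid j=0,\dots,M_k-1\}.\]
Then $\Lambda_0=\{1\}$, $\sum_k2^{-k}M_k=\infty$ and $M_k\leq2^{k+1}f(2^k)/w(2^k)$. Since $M_{k+1}\asymp M_k$, there is $\sigma\in\N$ with $M_l\leq2^{\sigma\abs{l-k}}M_k$ for all $k,l$.

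Fix $J\in\N$ and put $\Lambda\coloneqq\Lambda_0\cup\dots\cup\Lambda_J$ and $E(z)\coloneqq\prod_{\mu\in\Lambda}(1-z/\mu)$. Let $\Psi$ be the set of functions $\psi$ that are holomorphic near $\{\Re z\geq0\}$, bounded on this half-plane, and satisfy
\[\sum_{\mu\in\Lambda}\abs{\psi(\mu)}^2\leq1,\qquad\abs{\psi}\leq\abs{E}\ \text{ on }\iu\R.\]
On $\ell_2(\Lambda)$ define
\[A_Jx\coloneqq(\mu x_\mu)_{\mu\in\Lambda},\qquad C_Jx\coloneqq\Bigl(\sum_{\mu\in\Lambda}\psi(\mu)x_\mu\Bigr)_{\psi\in\Psi}\in\ell_\infty(\Psi).\]
Clearly $\norm{C_J}\leq1$. We show that the observability constants of $(A_J,C_J)$ are unbounded in $J$, whereas \eqref{WUP} holds uniformly in $J$. The $\ell_2$-direct sums $A\coloneqq\bigoplus_JA_J$ and $C\coloneqq\bigoplus_JC_J$ then prove (b).

The first point is the classical residue computation from the theory of M\"untz sums. Let $x_\mu\coloneqq(1+\mu)^{-2}/E'(\mu)$. For $\psi\in\Psi$ and $t\geq0$,
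\[\Bigl\lvert\sum_{\mu\in\Lambda}\psi(\mu)\e^{-t\mu}x_\mu\Bigr\rvert=\frac1{2\pi}\Bigl\lvert\int_{\iu\R}\frac{\psi(z)\e^{-tz}}{(1+z)^2E(z)}\drm z\Bigr\rvert\leq\frac12,\]
so $\norm{C_J\e^{-tA_J}x}\leq1/2$. On the other hand, since $\sum_k2^{-k}M_k=\infty$,
\[\norm{\e^{-TA_J}x}\geq\e^{-T}\abs{x_1}=\frac{\e^{-T}}4\prod_{\mu\in\Lambda\setminus\{1\}}\Bigl(1-\frac1\mu\Bigr)^{-1}\to\infty\qquad(J\to\infty).\]

For the second point, let $\mu_1<\dots<\mu_n$ be the points of $\Lambda$ in the window around $\lambda$, where we may assume $n\geq1$, and let $\mu_1\in\Lambda_k$. From $w(\lambda)\leq(1+\lambda)/4$ we get $1+\lambda\asymp2^k$ and $\mu_n\leq2^{k+3}$. Consecutive points of $\Lambda$ in $I_k\coloneqq[2^{k-1},2^{k+4}]$ have distance $\asymp2^k/M_k$. Hence $n\leq cf(\lambda)$. The function
\[\vartheta(z)\coloneqq\frac{M_k}{10}\Bigl(\frac z{z+2^k}\Bigr)^2\]
is increasing on $[0,\infty)$, and $\vartheta'\asymp2^{-k}M_k$ on $I_k$. So there is a constant $b\geq1$ such that the images of consecutive points of $\Lambda\cap I_k$ have distance in $[1/b,b]$. For $1\leq j\leq n$ define
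\[\varphi_j(z)\coloneqq\frac{\vartheta(z)-\vartheta(\mu_j)}{bn},\qquad\psi_j(z)\coloneqq\Bigl(\frac{2^kz}{(z+2^k)^2}\Bigr)^\sigma\,\frac{\sin\varphi_j(z)}{\varphi_j(z)}\prod_{i\neq j}\sin\varphi_i(z).\]
We claim that $\psi_j/(cn)\in\Psi$. Both $\abs{\sin u}$ and $\abs{u^{-1}\sin u}$ are at most $\e^{\abs{\Im u}}$, so $\abs{\psi_j}\leq\e^{\abs{\vartheta}}$ on $\{\Re z\geq0\}$. In particular $\psi_j$ is bounded there, and $\abs{\psi_j}\leq\abs{E}$ on $\iu\R$ because
\[\abs{\vartheta(\iu y)}\leq\frac{M_k}{10}\min\{1,4^{-k}y^2\}\leq\frac{M_k}2\ln(1+4^{-k-1}y^2)\leq\ln\abs{E(\iu y)}.\]
Further, $\abs{\psi_j(\mu_j)}\leq1$. If $\mu\in\Lambda\cap I_k$ is the $i$-th point to the left or right of $\mu_j$, then $\abs{\psi_j(\mu)}\leq b^2n/i$. If $\mu\in\Lambda_l\setminus I_k$, then $\abs{\vartheta(\mu)-\vartheta(\mu_j)}\geq M_k/c$, and so $\abs{\psi_j(\mu)}\leq c2^{-\sigma\abs{l-k}}n/M_k$. By the choice of $\sigma$ we obtain $\sum_{\mu\in\Lambda}\abs{\psi_j(\mu)}^2\leq cn^2$, which proves the claim.

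Finally, $\psi_j(\mu_i)=0$ for $i\neq j$. From $\abs{i-j}/(b^2n)\leq\abs{\varphi_i(\mu_j)}\leq1$ we get
\[\abs{\psi_j(\mu_j)}\geq\frac{(j-1)!\,(n-j)!}{c\,(2b^2n)^{n-1}}\geq\e^{-cn}.\]
So if $x$ is supported in $\{\mu_1,\dots,\mu_n\}$, then $\abs{x_{\mu_j}}\leq\e^{cn}\norm{C_Jx}$ for all $j$. Hence $\norm{x}\leq\e^{cf(\lambda)}\norm{C_Jx}$.
\end{proof}

\section{An Example of a Bi-Continuous Semigroup}\label{sec:example}

The following system of heat equations, of which only the sum is observed, shows that Theorem \ref{thm:main} applies to more bi-continuous semigroups than the criteria in \cite{KS,GMS}. It serves as an illustration; on bounded domains and in $L_2$, such systems are covered by Kalman rank conditions \cite{ABDG}.

Let $(G_t)_{t\geq0}$ be the Gau{\ss}--Weierstra{\ss} semigroup on $C_b(\R^d)$, let $n\geq2$ and $0<\kappa_1<\dots<\kappa_n$. On $X\coloneqq C_b(\R^d)^n$ put $S_tx\coloneqq(\e^{-\kappa_jt}G_{\kappa_jt}x_j)_j$. This semigroup is locally bi-continuous for the compact-open topology \cite{Kue}. Its negative generator $A=\operatorname{diag}(\kappa_j(I-\Delta))$ is sectorial of every positive angle and has spectrum in $[\kappa_1,\infty)$.

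Let $\Omega\subseteq\R^d$ be \emph{thick}, i.e.\ measurable and such that $\Omega$ occupies at least a fixed positive proportion of every translate of some cube. Define
\[C\colon X\to C_b(\Omega),\qquad Cx\coloneqq(x_1+\dots+x_n)|_\Omega.\]
Kovrijkine's form of the Logvinenko--Sereda theorem \cite{Kov} states that
\begin{equation}\label{LS}
\norm{u}_\infty\leq\e^{c(1+\varrho)}\sup\nolimits_\Omega\abs{u}\tag{LS}
\end{equation}
for all $\varrho>0$ and all $u\in C_b(\R^d)$ whose Fourier transform is supported in $B[0,\varrho]$.

\begin{proposition}
The pair $(S,C)$ satisfies local uncertainty principles with weights $N_k=O(2^{k/2})$. Hence \eqref{OBS} holds for all $T>0$ and $r\in[1,\infty]$, with $C_{\mathrm{obs}}=\e^{c/T}$ for $T\leq1$. No family $(P_\lambda)$ satisfies \eqref{UP} and \eqref{DISS} with $\gamma_1<\gamma_2$, or the hypotheses of \cite[Theorem 2.1]{GMS}.
\end{proposition}

\begin{proof}
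We verify \eqref{H} with $f(\lambda)=(1+\lambda)^{1/2}$ and $W(z)=1+\abs{z}$. The first two assertions then follow from Theorem \ref{thm:generator} with $\beta=1$ and Theorem \ref{thm:compare}\,(a).

Choose $\delta\in(0,1/8)$ with $(1+4\delta)/(1-4\delta)<\kappa_{j+1}/\kappa_j$ for all $j<n$. Let $z\in\C$ and $\lambda\coloneqq\abs{z}$. If $\lambda\leq\kappa_1/2$ or $\abs{z-\lambda}\geq\delta\lambda/2$, then $\norm{(A-z)^{-1}}\leq c/(1+\lambda)$, and \eqref{H} follows.

For the remaining $z$, fix $\chi_1,\chi_2,\chi_3\in C_c^\infty(\R)$ with $\chi_i(s)=1$ for $\abs{s-1}\leq i\delta$ and $\chi_i(s)=0$ for $\abs{s-1}\geq(i+1)\delta$. Put $a_j(\xi)\coloneqq\kappa_j(1+\abs{\xi}^2)/\lambda$ and consider the symbols
\[\chi_i\circ a_j\qquad\text{and}\qquad g_j\coloneqq\frac{1-\chi_1\circ a_j}{a_j-z/\lambda}.\]
After the dilation $\xi\mapsto\sqrt\lambda\,\xi$, their derivatives of order $\alpha$ are bounded by $c_\alpha(1+\abs{\xi})^{-2-\abs{\alpha}}$, uniformly in $z$. So their inverse Fourier transforms are uniformly bounded in $L_1(\R^d)$; see \cite[Section 8.2]{ABHN}. Let $P$ and $H$ be the diagonal Fourier multipliers on $X$ with symbols $\chi_2\circ a_j$ and $g_j$. Since $(1-\chi_2)(1-\chi_1)=1-\chi_2$,
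\[\norm{(I-P)x}=\lambda^{-m}\norm{(I-P)H^m(A-z)^mx}\leq(c/\lambda)^m\norm{(A-z)^mx}.\]
The symbols $\chi_3\circ a_j$ have pairwise disjoint supports. Hence applying $\chi_3\circ a_j$ to $u\coloneqq\sum_i(Px)_i$ gives $(Px)_j$. The Fourier transform of $u$ is supported in $B[0,(2\lambda/\kappa_1)^{1/2}]$, so \eqref{LS} yields $\norm{Px}\leq c\norm{u}_\infty\leq\e^{cf(\lambda)}\norm{CPx}$. Now \eqref{H} follows from \eqref{split}.

For the last assertion, fix a small $t>0$ and let $x$ be the constant function $(\e^{\kappa_1t},-\e^{\kappa_2t},0,\dots,0)$. Then $CS_tx=0$ and $S_tx\neq0$, which contradicts \eqref{onetime} as $\lambda\to\infty$. The same argument applies to the rates of \cite{GMS}, since their hypotheses force $f(\lambda)/g(\lambda)\to0$.
\end{proof}

\begin{remark}
Unbounded orders in \eqref{H} cannot be avoided here. Let $d\geq2$ and suppose that $\Omega$ misses the slab $\{y\in\R^d\mid\abs{y_d}<1\}$. Take $0\neq\varphi\in C_c^\infty(-1,1)$, $\xi\in\R$, $x(y)\coloneqq(\varphi(y_d)\e^{\iu\xi y_1},0,\dots,0)$ and $z\coloneqq\kappa_1(1+\xi^2)$. Then $Cx=0$, and $\norm{(A-z)^mx}$ does not depend on $\xi$. So \eqref{H} with bounded $f$ forces $w$ to be bounded, and the integral in Theorem \ref{thm:generator} diverges.
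\end{remark}

\section{Cost-Uniform Approximate Null-Controllability}\label{sec:control}

We use the setting of \cite[Section 5]{KS}. Let $X$ be a sequentially complete Saks space that is C-sequential, i.e.\ convex sequentially open sets are open in the mixed topology. Let $(S_t)_{t\geq0}$ be locally $\tau_X$-bi-continuous, $U$ a Saks space, and $B\in\calL(U;X)$ a map that is $\tau_U$-$\tau_X$-continuous on norm-bounded sets. Controls are norm-bounded $\tau_U$-continuous functions $u\colon[0,T]\to U$.

The system $\dot x=-Ax+Bu$ is \emph{cost-uniform approximately $\tau_X$-null-controllable in time $T$} if there is $c$ such that every $x_0\in X$ can be steered into every $\tau_X$-neighbourhood of $0$ at time $T$ by a control with $\norm{u}_\infty\leq c\norm{x_0}$. Let $X^\circ\subseteq X'$ be the Banach space of functionals that are sequentially $\tau_X$-continuous on norm-bounded sets, and let $S_t^\circ$ and $B^\circ$ be the restrictions of the dual operators to $X^\circ$. By \cite[Theorem 5.18]{KS}, the controllability property is equivalent to the existence of $c$ with
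\begin{equation}\label{dual}
\norm{S_T^\circ x^\circ}\leq c\sup_{\norm{u}_\infty\leq1}\Bigl\lvert\int_0^T\langle B^\circ S^\circ_{T-t}x^\circ,u(t)\rangle\drm t\Bigr\rvert\qquad(x^\circ\in X^\circ).
\end{equation}

\begin{corollary}
In this setting, suppose that $(S^\circ,B^\circ)$ satisfies local uncertainty principles with weights fulfilling \eqref{M}. Then $\dot x=-Ax+Bu$ is cost-uniform approximately $\tau_X$-null-controllable in every time $T>0$.
\end{corollary}

\begin{proof}
The function $t\mapsto B^\circ S_t^\circ x^\circ\in U'$ is weak$^*$ continuous, so its norm is lower semi-continuous. Thus Assumption \ref{ass} holds. With $\varphi(t)\coloneqq B^\circ S_{T-t}^\circ x^\circ$, Theorem \ref{thm:main} gives $\norm{S_T^\circ x^\circ}\leq C_{\mathrm{obs}}\int_0^T\norm{\varphi(t)}\drm t$.

Let $\psi\colon[0,T]\to\R$ be continuous with $\psi<\norm{\varphi}$ pointwise. For each $t$ there is $u_t\in U$ with $\norm{u_t}\leq1$ such that $\Re\langle\varphi(\cdot),u_t\rangle>\psi$ near $t$. A finite partition of unity produces a norm-continuous control $u$ with $\norm{u}_\infty\leq1$ and $\Re\langle\varphi,u\rangle>\psi$ on $[0,T]$. Since $\norm{\varphi}$ is the limit of an increasing sequence of such $\psi$, the supremum in \eqref{dual} is at least $\int_0^T\norm{\varphi(t)}\drm t$. Hence \eqref{dual} holds.
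\end{proof}

\end{document}
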